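# When Is Trust Propagation Bayesian?

Claude

*Autonomous unpublished manuscript*

## A Characterization of Exact Discounting and Aggregation for Beta and Dirichlet Evidence

Evidence-based trust models begin with Bayes' rule, and then discount and combine reports by formulas that Bayes' rule does not supply. This paper determines when those formulas still compute posterior distributions. It covers any finite number of agents and outcomes, and every rule that multiplies each report by a weight depending on that report alone and adds the results. We call a rule *exact* if some probabilistic link between the agents turns the senders' independent Dirichlet beliefs into the independent Dirichlet beliefs that the rule prescribes. The link may depend on the amounts of evidence but not on its content.

We prove that (1) such a rule is exact for some choice of baseline counts if and only if its weights ignore the content of the reports and no sender passes on more evidence than it holds. (2) Discounting by a certainty function is always exact if and only if certainty depends only on the amount of evidence. Wang and Singh's conflict-sensitive certainty fails at every discount level in $(0,1)$. (3) For a fixed invertible weight matrix of spectral radius below one, the condition on senders decides whether repeated propagation, with cycles allowed, is an exact hidden Markov filter. (4) Outside the above class of rules, disagreement *between* two reports can reduce the combined evidence in an exact single step.

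Categories and Subject Descriptors: I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

General Terms: Theory

Additional Key Words and Phrases: Trust discounting, Dirichlet distribution, comparison of experiments

## 1. INTRODUCTION

An agent that counts its good and bad experiences with a provider can summarize them in a beta distribution. For a provider of fixed quality, this distribution is a posterior. Once the agent scales down old counts, or adds scaled counts received from others, that justification no longer applies. This paper asks when another one does.

### 1.1 What Does a Discounted Report Mean?

Suppose Alice has dealt with Charlie, and Ralph is about to. Charlie satisfies Alice with an unknown probability $x$ and will satisfy Ralph with an unknown probability $y$. These may differ because the two have different needs, or because Charlie changes. Alice's record informs Ralph through whatever relation holds between $x$ and $y$.

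A discounting formula skips this relation and directly prescribes Ralph's belief about $y$. The formula is exact if a single relation between $x$ and $y$ yields the prescribed belief however Alice's dealings turned out.

### 1.2 Applications: Webs of Trust and Aging Evidence

In a web of trust, an agent hears from several witnesses and a witness speaks to several agents. One experience may arrive along several paths or return along a cycle. Aging fits the same description, since an agent's past self is one of its witnesses. We therefore treat propagation across agents and across time together.

### 1.3 Scope and Organization

Our witnesses are honest, though their experiences may be only partly relevant. We study exact equality with a posterior, and make no claims about approximation or empirical accuracy.

Section 2 motivates the problem and Section 3 formalizes it. Section 4 states the results with proof sketches. Section 5 reviews earlier work and Section 6 discusses consequences. The appendix gives complete proofs.

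## 2. MOTIVATING EXACT PROPAGATION

Wang and Singh [2010] identify discounting as the operation behind both dynamism and composition of trust, and seek a probabilistically valid way of combining reports. They define the certainty of a body of evidence as the total variation distance between its beta distribution and the uniform distribution. For a fixed amount of evidence, this certainty falls as the evidence becomes more evenly divided. A report is discounted by multiplying its certainty by a constant while keeping its proportion of good outcomes. Discounted reports are then added as evidence.

Their proposal raises a question that does not arise when certainty depends only on the amount of evidence, as it does for Jøsang [2001]. May the weight of a report depend on the conflict within it? A second question concerns all such models: how often may one body of evidence be used?

Our contributions are as follows.

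—A characterization of the exact rules among those that weight each report separately, with an explicit and essentially unique hidden model (Theorems 1 and 2).

—A characterization of the certainty functions that give exact discounting, and a derivation of Jøsang's formula (Theorem 3).

—Results that require exactness only on histories that can actually occur, for cyclic networks with fixed weights and for a single agent with adaptive forgetting (Theorems 4 and 5).

—An exact rule for two witnesses that responds to their disagreement (Theorem 6).

## 3. MODELING PROPAGATION

### 3.1 Evidence and Beliefs

An experience has one of $k\ge2$ outcomes. A *behavior* is a point of the open simplex $\Delta=\{x\in(0,1)^k:\sum_\ell x_\ell=1\}$. *Evidence* is a vector $e\in[0,\infty)^k$, with total $|e|=\sum_\ell e_\ell$. Let $E_t=\{e:|e|=t\}$. For $k=2$ we write $e=\langle r,s\rangle$. Vector inequalities are coordinatewise, and $u_1,\dots,u_k$ are the unit vectors.

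Each agent has a *base* $a\in(0,\infty)^k$ of baseline counts. With evidence $e$, its belief is the Dirichlet distribution $\mathrm{Dir}(a+e)$, where $\mathrm{Dir}(A)$ has density
$$\Gamma(|A|)\prod_\ell \frac{x_\ell^{A_\ell-1}}{\Gamma(A_\ell)}.$$
Wang and Singh use $k=2$ and the uniform base $\langle1,1\rangle$.

### 3.2 Propagation Steps

DEFINITION 1. *A propagation step has senders $j=1,\dots,m$ with totals $t_j>0$, recipients $i=1,\dots,m'$, and arbitrary functions $w_{ij}:E_{t_j}\to[0,\infty)$. From the reports $\mathbf e=(e_1,\dots,e_m)$, recipient $i$ obtains the evidence*
$$F_i(\mathbf e)=\sum_j w_{ij}(e_j)\,e_j .$$

A missing edge has weight zero. An agent may be both a sender and a recipient.

### 3.3 Discounting by Certainty

DEFINITION 2. *A certainty function is a continuous $c:[0,\infty)^k\to[0,1)$ with $c(0)=0$ that increases strictly to $1$ along every ray from the origin. For $0<\gamma<1$ and $e\neq0$, discounting at level $\gamma$ replaces $e$ by $w_\gamma(e)e$, where*
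$$c\big(w_\gamma(e)e\big)=\gamma\,c(e).$$

Jøsang's [2001] certainty is $|e|/(|e|+2)$. Wang and Singh's is
$$c_{\rm WS}(r,s)=\frac12\int_0^1\left|\frac{x^r(1-x)^s}{B(r+1,s+1)}-1\right|dx .$$
It is continuous, and it increases strictly from $0$ to $1$ along each ray [Wang and Singh 2010, Theorems 1 and 3].

### 3.4 Exactness

Let the senders have bases $a_j$ and the recipients bases $a'_i$. Write
$$\Pi_{\mathbf e}=\bigotimes_j\mathrm{Dir}(a_j+e_j),\qquad \Pi'_{\mathbf f}=\bigotimes_i\mathrm{Dir}(a'_i+f_i).$$

DEFINITION 3. *A map $F$ from senders' evidence to recipients' evidence is exact for these bases if there is a Markov kernel $K$ from $\Delta^m$ to $\Delta^{m'}$ such that*
$$\Pi_{\mathbf e}K=\Pi'_{F(\mathbf e)}\qquad\text{for all }\mathbf e\in\textstyle\prod_jE_{t_j}.\tag{1}$$

Here $K$ is the conditional law of the recipients' behaviors $\mathbf y$ given the senders' behaviors $\mathbf x$. Three features of the definition matter.

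—The kernel may depend on the totals, which are fixed by the schedule of interactions. It may not depend on $\mathbf e$. Otherwise it could ignore $\mathbf x$ and draw from $\Pi'_{F(\mathbf e)}$, making every rule exact.

—The recipients' behaviors are independent given the evidence. This lets their reports serve as inputs to a further step.

—A recipient's base is a constant added to its evidence. We do not require $\mathrm{Dir}(a_i')$ to be the unconditional law of $y_i$.

## 4. IMPORTANT PROPERTIES AND COMPUTATION

### 4.1 The Exact Propagation Steps

THEOREM 1. *A propagation step is exact for some choice of bases if and only if both of the following hold.*

(i) *Each $w_{ij}$ is constant on $E_{t_j}$.*

(ii) *For each sender $j$, the outgoing weight $C_j=\sum_i w_{ij}$ is at most $1$.*

*For given bases, the kernel is unique up to a Lebesgue null set of $\mathbf x$.*

**Proof sketch:** Evidence for an outcome determines how fast a Dirichlet law vanishes near the corresponding face of the simplex. Hölder's inequality constrains how a kernel can transform these rates, which gives (i). Continuing (1) to complex evidence and comparing $L^1$ norms gives (ii). Algorithm 1 below supplies the kernel. □

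Thus a weight may depend on who reports and on how much evidence they hold, but not on what the evidence says. Condition (ii) is a quantitative ban on double counting.

Condition (i) does not rest on independence among the recipients. If we ask only that each recipient's own belief be correct, the theorem applies to each recipient separately and still forces (i).

### 4.2 Bases and the Hidden Model

THEOREM 2. *Assume (i) and (ii). The step is exact whenever, for all $i$ and $\ell$,*
$$a'_{i\ell}\ \ge \sum_{j:\,w_{ij}>0}\Big(w_{ij}a_{j\ell}+\tfrac12(C_j-w_{ij})\Big).\tag{2}$$
*The constant $\frac12$ cannot be lowered. Conversely, exactness implies $a'_i\ge\sum_jw_{ij}a_j$ and, almost everywhere,*
$$\mathbb E[y_i\mid\mathbf x]=\frac{a_i'+\sum_jw_{ij}\big((|a_j|+t_j)x_j-a_j\big)}{|a_i'|+\sum_jw_{ij}t_j}.\tag{3}$$
*In particular, if each sender has at most one recipient and all agents share a base, then the step is exact if and only if $\sum_jw_{ij}\le1$ for every recipient $i$.*

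**Proof sketch:** Represent each behavior by independent gamma variables. Without knowing the shape of a gamma variable, one can split it into independent parts and scale down their shapes. Equation (3) follows by matching means. □

**Algorithm 1:** Drawing $\mathbf y$ given $\mathbf x$.

1. For each sender, draw an independent $T_j\sim\mathrm{Gamma}(|a_j|+t_j)$ and set $G_{j\ell}=T_jx_{j\ell}$.
2. Split $G_{j\ell}$ among the recipients with $w_{ij}>0$, using shares $w_{ij}/C_j$ (Lemma 11).
3. Scale the shape of each part by $C_j$ (Lemma 10).
4. For each $i,\ell$, add the parts received. Add an independent gamma variable whose shape is the slack in (2), or zero if there is no slack.
5. Normalize recipient $i$'s $k$ sums to obtain $y_i$.

The algorithm never reads the reports, and $y_i$ depends only on the senders linked to $i$.

Wang and Singh question why flow models make an agent divide its trust among its contacts. The last statement of Theorem 2 gives a reason for such a budget in the case it covers.

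### 4.3 Conflict Within a Report

We now take one sender and one recipient.

THEOREM 3. *For a certainty function $c$, the following are equivalent.*

(a) *$c(e)$ depends only on $|e|$.*

(b) *Discounting is exact for every level $\gamma$, total $t$, and shared base $a$.*

(c) *For every $\gamma$ and every positive integer $t$, some bases and kernel satisfy (1) on the integer vectors of $E_t$.*

*For $c_{\rm WS}$, the requirement in (c) fails at every $\gamma\in(0,1)$ for some $t$.*

*Under (a), with shared base $a$, the identity*
$$\mathbb E[y\mid x]=\gamma x+(1-\gamma)\,a/|a|$$
*holds for all $\gamma$ and $t$ if and only if $c(e)=|e|/(|e|+|a|)$.*

**Proof sketch:** The argument for (i) applies to integer reports containing every outcome. Letting their total grow shows that $c$ equals $\gamma$ on a whole set $E_\tau$. The last statement follows from (3). □

The failure of $c_{\rm WS}$ needs no fractional evidence. Suppose Alice has a beta prior and $t$ independent experiences governed by $x$, which bear on $y$ only through $x$. For suitable $t$, no joint law of $(x,y)$ makes Ralph's discounted belief correct for all her possible records.

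For the uniform binary base, the last statement singles out Jøsang's $t/(t+2)$. It also identifies the trust placed in a single witness with a regression slope.

Consider an example of Wang and Singh. Ralph discounts Alice's $\langle8,2\rangle$ at level $0.2$ and Bob's $\langle1,4\rangle$ at level $0.9$. With certainty $t/(t+2)$, the weights are $0.04$ and $0.72$. They sum to less than one, so Ralph's evidence $\langle1.04,2.96\rangle$ is exact for uniform bases. By (3), his probability of a good outcome has conditional mean $0.08\,x_{\rm Alice}+0.84\,x_{\rm Bob}+0.04$.

### 4.4 Repeated Propagation

Definition 3 ranges over all reports with given totals, whereas a running system produces only finitely many in each round. We next require exactness only on those.

Suppose each of $m$ agents has a fixed number $N_i\ge1$ of experiences per round. Let $\mathbf X(n)$ be the array of outcome counts in round $n$. For a fixed nonnegative matrix $W=(w_{ij})$, the agents compute
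$$\mathbf e(0)=0,\qquad \mathbf e(n)=W\mathbf e(n-1)+\mathbf X(n).\tag{4}$$

A *hidden Markov model* consists of a Markov chain $\mathbf x(1),\mathbf x(2),\dots$ on $\Delta^m$, possibly inhomogeneous in time. Given the whole chain, the experiences are independent, and those of agent $i$ in round $n$ have law $x_i(n)$. A recursion is an *exact filter* if, for some such model and some fixed bases, the law of $\mathbf x(n)$ given $\mathbf X(1),\dots,\mathbf X(n)$ is $\Pi_{\mathbf e(n)}$ for every $n$.

THEOREM 4. *Let $W$ have spectral radius below $1$. If every column sum of $W$ is at most $1$, then (4) is an exact filter. If $W$ is invertible, the converse holds.*

**Proof sketch:** For sufficiency, iterate Algorithm 1. For necessity, the reachable evidence converges to a self-affine set. An analytic identity valid on that set holds for all evidence with the limiting totals, so the argument for (ii) applies. □

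In the model constructed, an agent that saw every raw experience in the network would hold the same belief as it gets from the discounted reports. This remains true with repeated paths and cycles.

THEOREM 5. *Suppose one agent has one binary experience per round and computes $e(1)=X(1)$ and $e(n+1)=\lambda_ne(n)+X(n+1)$, where $\lambda_n\in(0,1]$ is any function of its first $n$ outcomes. If this recursion is an exact filter, then for each $n$, the factor $\lambda_n$ is the same on all histories containing both outcomes.*

**Proof sketch:** Apply the argument for (i) to an arbitrary history and the two histories whose first outcome differs from all later ones. □

### 4.5 Conflict Between Reports

Two witnesses who each report $\langle5,5\rangle$ agree that Charlie is erratic. Witnesses who report $\langle10,0\rangle$ and $\langle0,10\rangle$ disagree. Equal constant weights cannot distinguish these cases, but an exact rule that examines both reports can.

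THEOREM 6. *Take $k=2$, uniform bases, one recipient, and two senders with a common total $t>0$. Let $0<w\le\frac14$. For all sufficiently small $\varepsilon>0$, the following map is nonnegative and exact:*
$$F(e_1,e_2)=w(e_1+e_2)-\varepsilon\big(\cosh(r_1-r_2)-1\big)\langle1,1\rangle .$$

**Proof sketch:** The correction corresponds to Poisson jumps that move the senders' log odds in opposite directions. It also changes a normalizing constant. We show that the ratio of the senders' and recipient's normalizing constants remains the Laplace transform of a positive function. □

Under this rule, the recipient's total evidence decreases strictly with $|r_1-r_2|$. So does every certainty function satisfying Theorem 3(a).

## 5. LITERATURE

### 5.1 Literature on Trust and Evidence

Jøsang [2001] and Jøsang and Ismail [2002] develop discounting, aggregation, and forgetting for beta evidence. Wang and Singh [2010] make discounting sensitive to conflict. Wang *et al.* [2011] adapt trust updates to incoming evidence.

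Škorić *et al.* [2016] criticize the foundation of Jøsang's discounting and replace it with scalar multiplication of evidence, which they justify by its algebraic properties. For fixed scalars, their operation falls under Definition 1.

Closest in aim are Muller and Schweitzer [2013]. They derive trust chains from a model in which witnesses may lie about a common behavior, and find that the posterior is generally not a beta distribution. We allow behaviors to differ among agents and classify the rules that some relation between them can justify. ElSalamouny *et al.* [2009] analyze the error of exponential decay when behavior follows a finite hidden Markov model.

### 5.2 Literature on Exact Filtering

The search for hidden Markov models with recursively updated sufficient statistics goes back at least to Bather [1965]. Smith [1979] specifies discounting directly on posteriors. In the count models of Harvey and Fernandes [1989] and Ahn *et al.* [2023], the state transition depends on past observations, which our definitions exclude. Papaspiliopoulos and Ruggiero [2014] obtain exact filters for autonomous signals such as the Wright–Fisher diffusion, in the form of growing mixtures.

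### 5.3 Literature on Decomposing Distributions

Equation (1) is Blackwell's [1953] comparison of experiments, with the evidence as the parameter.

Lemma 10 is a known relation between gamma and stable laws; see Pitman and Yor [1997] and, for the related moment identity, Shanbhag and Sreehari [1977]. It already handles one sender, one recipient, and a constant weight, and hence ordinary exponential forgetting. We do not count that case as a contribution.

Dharamshi *et al.* [2023, Example 4.2] split a gamma variable of unknown shape into equal shares by conditioning on a sufficient statistic. Lemma 11 uses their conditioning idea with arbitrary shares. The infinite divisibility it needs is of the kind studied by Karp and Prilepkina [2016], and we prove it directly.

To our knowledge, the characterizations and rigidity results in Theorems 1–5 and the rule in Theorem 6 are new.

## 6. DISCUSSION

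### 6.1 Conclusions

Among rules that weight reports separately, exactness for some bases amounts to two conditions: the weights ignore content, and senders do not multiply their evidence. For constant weights, each sender can check the second condition locally.

Wang and Singh's certainty remains a meaningful description of a belief. Theorem 3 concerns its use in setting weights. Their intuition that conflict should reduce certainty is compatible with exactness when the conflict lies between witnesses, as Theorem 6 shows.

### 6.2 Directions

First, when senders have several recipients, there is a gap between the necessary and sufficient conditions on bases in Theorem 2.

Second, Theorem 6 concerns one step and a small correction. Its output total depends on the reports, so our construction does not iterate it.

Third, our impossibility arguments use extreme tails and analytic continuation. They leave open how closely a conflict-sensitive rule can approximate a posterior.

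## A. PROOFS OF THEOREMS AND AUXILIARY LEMMAS

Gamma variables have scale one, and $x^e$ means $\prod_\ell x_\ell^{e_\ell}$. We use three standard facts.

—Dirichlet densities are $L^1$-continuous in their parameters.

—The density formula extends to complex parameters with positive real parts, with $|A|$ still denoting $\sum_\ell A_\ell$. Its integral against a bounded function is holomorphic there.

—Normalizing independent $\mathrm{Gamma}(A_\ell)$ variables gives a $\mathrm{Dir}(A)$ vector that is independent of their $\mathrm{Gamma}(|A|)$ sum.

LEMMA 7. *Suppose $\mathrm{Dir}(a+e)K=\mathrm{Dir}(a'+we)$ for every pair $(e,w)$ in a family, with $w\ge0$. Suppose that for each $\ell$ some pair has $e$ equal to a multiple of $u_\ell$. Let $(e,w)$ and $(\tilde e,\tilde w)$ belong to the family. If all coordinates of $e$ are positive and $e_\ell\le\tilde e_\ell$ for some $\ell$, then $w\ge\tilde w$.*

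**Proof:** Let $\theta=\min\{e_\ell/\tilde e_\ell:\tilde e_\ell>0\}$, and fix $\ell$ attaining the minimum. Then $0<\theta\le1$ and $e\ge\theta\tilde e$. For $v\ge0$ define
$$I_\delta(v)=\int x^v\,K(x,\{y:y_\ell\le\delta\})\,\mathrm{Dir}(a)(dx).$$
For a pair $(v,\omega)$ in the family, $I_\delta(v)$ is a positive constant times $\mathrm{Dir}(a'+\omega v)\{y_\ell\le\delta\}$. Hence
$$I_\delta(v)\asymp\delta^{a'_\ell+\omega v_\ell}\qquad(\delta\to0).$$

Every $x\in\Delta$ has a coordinate at least $1/k$. So the sum of $x^v$ over the $k$ multiples of unit vectors in the hypothesis is bounded below by a positive constant. It follows that $I_\delta(0)=O(\delta^{a'_\ell})$.

Since $x^e\le(x^{\tilde e})^\theta$, Hölder's inequality gives
$$I_\delta(e)\le I_\delta(\tilde e)^\theta I_\delta(0)^{1-\theta}=O\big(\delta^{a'_\ell+\theta\tilde w\tilde e_\ell}\big).$$
Therefore $we_\ell\ge\theta\tilde w\tilde e_\ell=\tilde we_\ell$. □

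LEMMA 8. *Let $W\ge0$ be a constant matrix. Suppose that for every bounded measurable complex function $\phi$ there is a measurable $h$ with $\|h\|_\infty\le\|\phi\|_\infty$ and*
$$\int h\,d\Pi_{\mathbf e}=\int\phi\,d\Pi'_{W\mathbf e}\qquad\text{for all }\mathbf e\in\textstyle\prod_jE_{t_j}.\tag{5}$$
*Then $C_j\le1$ for every $j$.*

**Proof:** Fix $\mathbf e$ with positive coordinates. Put $A=a_j+e_j$ and $A'_i=a'_i+(W\mathbf e)_i$. Replace $e_j$ by $e_j+z(u_1-u_2)$, which changes $A_i'$ by $w_{ij}z(u_1-u_2)$. Both sides of (5) are holomorphic in a vertical strip about the imaginary axis and agree for small real $z$. So they agree at $z=\mathrm i\tau$ for every real $\tau$.

The complex density with parameter $A+\mathrm i\tau(u_1-u_2)$ has $L^1$ norm
$$J(A,\tau)=\frac{\Gamma(A_1)\Gamma(A_2)}{|\Gamma(A_1+\mathrm i\tau)\Gamma(A_2-\mathrm i\tau)|}.$$
Given $\tau$, choose $\phi$ of modulus one to cancel the phase of the density on the right of (5). We obtain
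$$\prod_iJ(A_i',w_{ij}\tau)\le J(A,\tau).\tag{6}$$
Factors with $w_{ij}=0$ equal one. By Stirling's formula, as $\tau\to\infty$,
$$\log J(A,\tau)=\pi\tau+(1-A_1-A_2)\log\tau+O(1).\tag{7}$$
Comparing the leading terms in (6) gives $C_j\le1$. □

LEMMA 9. *If $h$ is bounded and measurable and $\int h\,d\Pi_{\mathbf e}=0$ for all $\mathbf e\in\prod_jE_{t_j}$, then $h=0$ almost everywhere.*

**Proof:** Use the coordinates $\theta_{j\ell}=\log(x_{j\ell}/x_{jk})$ for $\ell<k$. Up to normalization, the density of $\Pi_{\mathbf e}$ is a fixed positive function times $\exp(\sum_{j,\ell<k}e_{j\ell}\theta_{j\ell})$. The vector $(e_{j\ell})_{j,\ell<k}$ ranges over a set with nonempty interior. Uniqueness of Laplace transforms gives the claim. □

LEMMA 10. *For $0<\lambda\le1$, one kernel on $(0,\infty)$ maps $\mathrm{Gamma}(A)$ to $\mathrm{Gamma}(\lambda A)$ for every $A>0$.*

**Proof:** For $\lambda=1$ use the identity. Otherwise, given $g>0$, take the positive stable law with Laplace transform $e^{-gz^\lambda}$ and reweight it by $v\mapsto e^{g-v}$. The result is a probability law with Laplace transform $\exp(-g((1+z)^\lambda-1))$. Averaging over $g\sim\mathrm{Gamma}(A)$ gives $(1+z)^{-\lambda A}$. □

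LEMMA 11. *Let $\sigma_1,\dots,\sigma_d>0$ sum to $1$. One kernel maps $\mathrm{Gamma}(A)$ to*
$$\bigotimes_i\mathrm{Gamma}\big(\sigma_iA+\tfrac12(1-\sigma_i)\big)$$
*for every $A>0$.*

**Proof:** Let $p(v)=(v/2)/\sinh(v/2)$, a decreasing function on $(0,\infty)$. For $\operatorname{Re}z>-\frac12$, the standard integral for the trigamma function reads
$$(\log\Gamma)''(\tfrac12+z)=\int_0^\infty e^{-zv}p(v)\,dv.$$
Write $\Phi(z)=\Gamma(\frac12+z)/\Gamma(\frac12)$. Integrating twice gives
$$\log\Phi(z)=z\,(\log\Gamma)'(\tfrac12)+\int_0^\infty(e^{-zv}-1+zv)\frac{p(v)}{v^2}\,dv .$$
Apply this at each $\sigma_iz$ and rescale $v$. The linear terms cancel, leaving
$$\frac{\Phi(z)}{\prod_i\Phi(\sigma_iz)}=\exp\int_0^\infty(e^{-zv}-1+zv)\,\frac{p(v)-\sum_i\sigma_ip(v/\sigma_i)}{v^2}\,dv .$$
The last numerator lies between $0$ and $p(v)$. By the Lévy–Khintchine formula, the right side for imaginary $z$ is the characteristic function of a real random variable $\xi$.

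Take $G_1,\dots,G_d\sim\mathrm{Gamma}(\frac12)$, independent of each other and of $\xi$, and set $G=e^\xi\prod_iG_i^{\sigma_i}$. Then $\mathbb EG^z=\Phi(z)$ for imaginary $z$, so $G\sim\mathrm{Gamma}(\frac12)$. Let the kernel be the conditional law of $(G_i)_i$ given $G$.

Reweight the joint law by $G^{A-1/2}$ and normalize. The weight is a function of $G$, so the conditional law is unchanged, while $G$ becomes $\mathrm{Gamma}(A)$. The weight also factors over $\xi,G_1,\dots,G_d$. Hence the $G_i$ remain independent gamma variables, now with shapes $\frac12+\sigma_i(A-\frac12)$. □

**Proof of Theorem 2.** Run Algorithm 1 with $\mathbf x\sim\Pi_{\mathbf e}$, using independent randomness for each operation. After step 1, the $G_{j\ell}$ are independent gamma variables with shapes $a_{j\ell}+e_{j\ell}$. By Lemmas 11 and 10, the parts after step 3 are independent gamma variables with shapes
$$w_{ij}(a_{j\ell}+e_{j\ell})+\tfrac12(C_j-w_{ij}).$$
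The sums in step 4 are therefore independent, with shapes $a'_{i\ell}+\sum_jw_{ij}e_{j\ell}$. Normalizing proves (1).

For the constant $\frac12$, take one sender with base $a$ and $d\ge2$ recipients with positive weights $w_i$ summing to one. Let $a'_{i\ell}=w_ia_\ell+\kappa(1-w_i)$ with $\kappa\ge0$. Exactness gives (5) with $h=K\phi$, and hence (6). Here $\sum_iA'_{i\ell}=A_\ell+\kappa(d-1)$. The leading terms from (7) cancel, and the logarithmic terms give
$$d-A_1-A_2-2\kappa(d-1)\le1-A_1-A_2.$$
Thus $\kappa\ge\frac12$.

Now suppose a step is exact. Under $\Pi_{\mathbf e}$, the mean of $x_j$ is $(a_j+e_j)/(|a_j|+t_j)$. So both sides of (3) have mean
$$\frac{a_i'+\sum_jw_{ij}e_j}{|a_i'|+\sum_jw_{ij}t_j}$$
for every $\mathbf e$, and Lemma 9 proves (3). The right side of (3) is continuous and almost everywhere nonnegative. Letting $x_{j\ell}\to0$ for all $j$ gives $a'_{i\ell}\ge\sum_jw_{ij}a_{j\ell}$.

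If each sender has at most one recipient, this necessary condition coincides with (2). For a shared base it becomes $\sum_jw_{ij}\le1$. □

**Proof of Theorem 1.** Under (i) and (ii), choose any sender bases and choose recipient bases satisfying (2). Theorem 2 gives exactness.

Conversely, assume exactness. Fix $i$, $j$, and all reports except $e_j$. Integrate the other senders' behaviors against their Dirichlet laws, and keep only the output $y_i$. The resulting kernel maps $\mathrm{Dir}(a_j+e)$ to $\mathrm{Dir}(a''+w_{ij}(e)e)$ for all $e\in E_{t_j}$, where $a''$ is a fixed positive vector.

Of two vectors with the same total, each has a coordinate no larger than that of the other. By Lemma 7, $w_{ij}$ has a constant value $w$ on the positive vectors of $E_{t_j}$. Any other $e\in E_{t_j}$ is a limit of positive ones. By $L^1$-continuity, $\mathrm{Dir}(a''+w_{ij}(e)e)=\mathrm{Dir}(a''+we)$, so $w_{ij}(e)=w$. This proves (i). Lemma 8 with $h=K\phi$ proves (ii).

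Finally, Lemma 9 determines $K(\cdot,B)$ almost everywhere for each Borel set $B$. Applying it to a countable generating algebra gives uniqueness. □

**Proof of Theorem 3.** Under (a), $w_\gamma$ is a constant in $(0,1)$ on each $E_t$. Theorem 2 then gives (b), and (b) implies (c).

Suppose the requirement in (c) holds for one $\gamma$ and all integers $t$. Fix a rational $p\in\Delta$, and define $\tau$ by $c(\tau p)=\gamma$. Let $q\in\Delta$ be rational, and let $t\to\infty$ through integers for which $tp$ and $tq$ are integer vectors. Lemma 7 gives $w_\gamma(tp)=w_\gamma(tq)$. Writing $\tau_t$ for $t$ times this value, we have
$$c(\tau_tp)=\gamma c(tp)\to\gamma,\qquad c(\tau_tq)=\gamma c(tq)\to\gamma.$$
The first limit gives $\tau_t\to\tau$, and the second then gives $c(\tau q)=\gamma$. By continuity, $c=\gamma$ on $E_\tau$. As $\gamma$ ranges over $(0,1)$, $\tau$ ranges over $(0,\infty)$. Hence (c) implies (a).

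For $c_{\rm WS}$, it now suffices to show that $c_{\rm WS}(\tau,0)>c_{\rm WS}(\tau/2,\tau/2)$ for every $\tau>0$. These numbers are the total variation distances from the uniform density on $(0,1)$ to the densities
$$f(v)\propto v^\tau,\qquad g(v)\propto\big(v(2-v)\big)^{\tau/2}.$$
For the second, use symmetry and substitute $v=2\min(x,1-x)$. Both $g$ and $f/g$ are strictly increasing. In particular, $f$ gives more mass than $g$ to every interval $(v_0,1)$ with $0<v_0<1$. Choosing $v_0$ with $g(v_0)=1$ gives
$$c_{\rm WS}(\tau/2,\tau/2)=\int_{v_0}^1(g-1)<\int_{v_0}^1(f-1)\le c_{\rm WS}(\tau,0).$$

Finally, assume (a), regard $c$ as a function of the total, and let $c_0(t)=t/(t+|a|)$. For weight $w$, equation (3) reads
$$\mathbb E[y\mid x]=\beta x+(1-\beta)\frac a{|a|},\qquad \beta=\frac{w(|a|+t)}{|a|+wt}=\frac{c_0(wt)}{c_0(t)}.$$
Also $\gamma=c(wt)/c(t)$, and $w$ ranges over $(0,1)$ as $\gamma$ does. So $\beta=\gamma$ always holds if and only if $c/c_0$ is constant. Both functions tend to one, so the constant must be one. □

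LEMMA 12. *Let $T$ be an invertible linear map of a finite-dimensional real space, with spectral radius below $1$. Let $V$ be a finite spanning set containing $0$, and let $Z=\{\sum_{n\ge0}T^nv_n:v_n\in V\}$. If $\Psi$ is real-analytic on a neighborhood of $0$ and vanishes at all points of $Z$ in it, then $\Psi=0$ near $0$.*

**Proof:** First suppose that a nonzero polynomial $P$ of degree $d$ vanishes on $Z$, so $d\ge1$. Take its mixed difference at $0$ with increments $v_0,Tv_1,\dots,T^{d-1}v_{d-1}$, where $v_n\in V$. This is an alternating sum of values on $Z$, so it is zero. It also equals the constant multilinear form $D^dP$ evaluated at these increments. Each $T^nV$ spans the space, so $D^dP=0$, a contradiction. Thus $\sup_Z|\cdot|$ is a norm on the polynomials of any bounded degree.

Let $H$ be the homogeneous part of degree $q$ of the Taylor series of $\Psi$. Choose $\rho$ strictly between the spectral radius and $1$. Choose $d\ge q$ with $\rho^{d+1}\|T^{-1}\|^q<1$, and let $P_d$ be the Taylor polynomial of degree $d$. Since $T^nZ\subseteq Z$, Taylor's theorem gives
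$$\sup_Z|P_d\circ T^n|=O(\rho^{n(d+1)}).$$
By equivalence of norms, the homogeneous part $H\circ T^n$ obeys the same bound on the unit ball. For $\|v\|\le1$, therefore,
$$|H(v)|=|(H\circ T^n)(T^{-n}v)|=O\big(\rho^{n(d+1)}\|T^{-1}\|^{nq}\big)\to0 .$$
Every homogeneous part vanishes. □

**Proof of Theorem 4.** Suppose all column sums are at most one. Define
$$\alpha=\frac m2\sum_{n\ge0}W^n\mathbf 1,\qquad a_{i\ell}=\alpha_i.$$
Then $\alpha_i=\sum_jw_{ij}\alpha_j+m/2$, so (2) holds with $a'_i=a_i$. The totals of $\mathbf e(n)$ are positive and nonrandom for $n\ge1$. Let $K_n$ be the kernel of Theorem 2 for these totals. Start the chain with $\mathbf x(1)\sim\Pi_0$ and use $K_n$ as its $n$th transition.

The first posterior is $\Pi_{\mathbf e(1)}$. If the $n$th is $\Pi_{\mathbf e(n)}$, then the predictive law of $\mathbf x(n+1)$ is $\Pi_{W\mathbf e(n)}$. Bayes' rule adds $\mathbf X(n+1)$ to its parameters. Induction proves sufficiency.

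Conversely, suppose (4) is an exact filter for a chain with transitions $K_n$. Every history has positive probability, and the likelihood of each round is positive on $\Delta^m$. Dividing the posterior in round $n+1$ by that round's likelihood shows that
$$\Pi_{\mathbf e(n)}K_n=\Pi_{W\mathbf e(n)}\tag{8}$$
for every history of length $n$.

Let $\mathcal X$ be the finite set of possible count arrays in one round, and put
$$\mathcal A=\Big\{\sum_{q\ge0}W^q\mathbf X_q:\mathbf X_q\in\mathcal X\Big\}\subseteq\prod_jE_{t_j},\qquad t=(I-W)^{-1}N.$$
The partial sum over $q<n$ of any such series is a possible value of $\mathbf e(n)$.

Fix a bounded measurable $\phi$. A subsequence of $K_n\phi$ converges weak-$*$ in $L^\infty(\Delta^m)$ to some $h$ with $\|h\|_\infty\le\|\phi\|_\infty$. By (8) and $L^1$-continuity,
$$\Psi(\mathbf e)=\int h\,d\Pi_{\mathbf e}-\int\phi\,d\Pi_{W\mathbf e}$$
vanishes on $\mathcal A$. Since the bases are positive, $\Psi$ is real-analytic on a convex neighborhood of $\prod_jE_{t_j}$.

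Fix $\mathbf X^*\in\mathcal X$. The set $V=\mathcal X-\mathbf X^*$ contains $0$ and spans the space of arrays in which each agent's total is zero. The matrix $W$ acts invertibly on this space, with spectral radius below one. Apply Lemma 12 with the origin placed at $(I-W)^{-1}\mathbf X^*$. By analytic continuation, $\Psi=0$ on all of $\prod_jE_{t_j}$. This is (5), so Lemma 8 bounds each column sum by one. □

**Proof of Theorem 5.** Fix $n\ge2$. As in (8), Lemma 7 applies to the pairs $(e(H),\lambda_n(H))$, where $H$ ranges over histories of length $n$. The two unanimous histories supply the multiples of unit vectors. A history containing both outcomes has $r,s>0$.

Let $H^+=(-,+,\dots,+)$ and $H^-=(+,-,\dots,-)$. We have $s(H^+)\le1$, whereas $s(H)\ge1$ for every $H$ ending in $-$. Hence $\lambda_n(H^+)\ge\lambda_n(H)$ for all such $H$, including $H^-$. The mirror statement also holds. So $H^+$ and $H^-$ both attain the maximum $\Lambda_n$ of $\lambda_n$.

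For $2\le q\le n$ let $v_q=\prod_{p=q}^{n-1}\Lambda_p$, so that $v_2\le\dots\le v_n$. In any history, outcome $q\ge2$ has weight at most $v_q$ in $e(n)$, with equality for $H^+$. Outcome $1$ has weight at most $v_2$. If $H$ contains both outcomes, at least one outcome contributes nothing to $r(H)$. Therefore
$$r(H)\le\sum_{q=2}^nv_q=r(H^+).$$
Lemma 7 gives $\lambda_n(H)\ge\lambda_n(H^+)=\Lambda_n$, so equality holds. □

**Proof of Theorem 6.** We have $|r_1-r_2|\le\min(r_1+r_2,s_1+s_2)$, and $\cosh\delta-1=O(|\delta|)$ on $[-t,t]$. So $F\ge0$ for small $\varepsilon$.

Write $z=(r_1,r_2)$ and $g=\varepsilon(\cosh(z_1-z_2)-1)$. The recipient's beta parameters are
$$R=1+w(z_1+z_2)-g,\qquad S=1+w(2t-z_1-z_2)-g.$$
By the *transform* of a measure or density $\mu$ on $\mathbb R^2$ we mean $\int e^{z\cdot\xi}\mu(d\xi)$.

*Claim. For small $\varepsilon$, the function*
$$Q_\varepsilon(z)=\frac{\prod_{j=1}^2B(1+z_j,1+t-z_j)}{B(R,S)}$$
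*is, on $[0,t]^2$, the transform of a positive density.*

Let $\chi(\xi)=\max\{\zeta\cdot\xi:\zeta\in[-1,t+1]^2\}$. This function is subadditive, and the transform of $e^{-\chi}$ is
$$\prod_j\frac{t+2}{(1+z_j)(1+t-z_j)}.$$
Hence $Q_\varepsilon$ is a positive constant times this transform times
$$M_\varepsilon(z)=\frac{\Gamma(R+S)}{\Gamma(R)\Gamma(S)}\prod_j\Gamma(2+z_j)\Gamma(2+t-z_j).$$

First, $M_0$ is the transform of a nonzero positive measure. At $\varepsilon=0$ the factor $\Gamma(R+S)$ is constant. With $A_j=2+z_j$,
$$\frac{\Gamma(A_1)\Gamma(A_2)}{\Gamma(R)}=\frac{\Gamma(wA_1)\Gamma(wA_2)}{\Gamma(wA_1+wA_2+1-4w)}\prod_j\frac{\Gamma(A_j)}{\Gamma(wA_j)}.$$
Since $1-4w\ge0$, the first fraction is a positive multiple of a beta or Dirichlet integral. Also $\Gamma(A)/\Gamma(wA)=w\,\mathbb EU^{-wA}$, where $U$ is positive stable with $\mathbb Ee^{-vU}=e^{-v^w}$. Each factor is thus the transform of a positive measure. The factors involving $S$ are treated in the same way with $A_j=2+t-z_j$. Products of transforms correspond to convolutions, which proves the assertion about $M_0$.

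Next consider complex $z$ with $\operatorname{Re}z\in D=[-\frac32,t+\frac32]^2$. There $g=O(\varepsilon)$ uniformly and $R+S=2+2wt-2g$. For small $\varepsilon$, therefore, $M_\varepsilon$ is holomorphic on a neighborhood of this region. By Stirling's formula, uniformly in small $\varepsilon$, its modulus is at most a polynomial in $\|\operatorname{Im}z\|_1$ times $e^{-\pi(1-w)\|\operatorname{Im}z\|_1}$. Fourier inversion shows that, in the interior of $D$, it is the transform of the real function
$$\mu_\varepsilon(\xi)=\frac1{(2\pi)^2}\int_{\mathbb R^2}M_\varepsilon(\zeta+\mathrm i\tau)\,e^{-(\zeta+\mathrm i\tau)\cdot\xi}\,d\tau .$$
By Cauchy's theorem, this integral does not depend on $\zeta\in D$. By uniqueness of transforms, $\mu_0$ is nonnegative and not identically zero.

For each $\xi$, choose $\zeta$ to be a corner of $D$ maximizing $\zeta\cdot\xi$. Dominated convergence at the four corners gives numbers $\eta_\varepsilon\to0$ such that
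$$|\mu_\varepsilon(\xi)-\mu_0(\xi)|\le\eta_\varepsilon\,e^{-\chi(\xi)-\|\xi\|_1/2}\qquad\text{for all }\xi.$$
Subadditivity gives $e^{-\chi(\xi)-\chi(-v)}\le e^{-\chi(\xi-v)}\le e^{-\chi(\xi)+\chi(v)}$. Consequently
$$(e^{-\chi}*\mu_\varepsilon)(\xi)\ge e^{-\chi(\xi)}\left(\int e^{-\chi(-v)}\mu_0(v)\,dv-\eta_\varepsilon\int e^{-\|v\|_1/2}\,dv\right).$$
The bracket is positive for small $\varepsilon$. This proves the claim.

We now construct the kernel. For $y\in(0,1)$ put $L=-\log(y(1-y))>0$. Then
$$y^{R-1}(1-y)^{S-1}=(1-y)^{2wt}\Big(\frac y{1-y}\Big)^{w(z_1+z_2)}e^{Lg}.$$
The first two factors together are the transform of a weighted point mass. The last is the transform of the law of $(P_1-P_2)(1,-1)$, where $P_1,P_2$ are independent Poisson variables of mean $L\varepsilon/2$. Convolving with the density from the claim gives a positive measure $\nu_y$, measurable in $y$, with transform
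$$y^{R-1}(1-y)^{S-1}Q_\varepsilon(z).$$

Consider the measure $\nu_y(d\theta)\,dy$. Its $\theta$-marginal has transform $\prod_jB(1+z_j,1+t-z_j)$, so it is finite. By uniqueness of transforms, this marginal has density
$$\prod_j\frac{e^{\theta_j}}{(1+e^{\theta_j})^{t+2}}.$$
Let $K$ be the conditional law of $y$ given $\theta$, and identify $\theta_j$ with the log odds of sender $j$'s behavior.

Reweight the joint measure by $e^{z\cdot\theta}$ and normalize. This leaves $K$ unchanged. The senders' behaviors become independent with laws $\mathrm{Beta}(1+z_j,1+t-z_j)$, and $y$ acquires the law $\mathrm{Beta}(R,S)$. This is (1). □
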